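# Beyond Edge Density: Two-Sided Oracle Thresholds for Combinatorial Inference in Well-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Cao, Yang, Lu, Liu and Wang gave a sufficient condition, in terms of edge density, for a combinatorial testing problem in a Gaussian graphical model to be hard for statistical query algorithms. We give conditions that are also necessary. Throughout, covariance matrices are $d\times d$ with eigenvalues in $[1/\kappa,\kappa]$, and the oracle has tolerance $\tau$.

Suppose first that the precision matrices differ from a fixed matrix by $O(1)$ in Frobenius norm, or in $O(\tau^{-2})$ entries. This includes the instances behind the edge density theorem. For fixed $\kappa$, we show that every query can be answered with polynomially many quadratic queries whose tolerance is smaller by a constant factor. For arbitrary composite null and alternative hypotheses in such a class, one geometric quantity then determines the critical tolerance up to a constant factor, allowing a polynomial factor in the number of queries.

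Next, for testing the identity against any alternative closed under relabelling of the vertices, we remove the closeness assumption. An explicit six-term formula gives the critical tolerance up to a factor polynomial in $\kappa$ and $\log(dT/\tau)$, for every query budget $T$ of order at least $d^2$.

## 1 Introduction

Combinatorial inference asks whether the conditional independence graph of $X\sim\mathcal N(0,\Theta^{-1})$ has a given structure, such as a large clique. Neykov, Lu and Liu [11] developed its information-theoretic limits. Lu et al. [10] asked what remains possible for algorithms that see the data only through polynomially many statistical queries.

Their main result, [10, Theorem 7], fixes one graph in the null hypothesis, the *null base*, together with a family of edge sets that can be added to it. All edges have weight $\theta$. The family has a weak edge density $\mu$, a vertex cut ratio $\zeta$, a largest vertex cut number $k$ and a sparsity $s$. If $\liminf\zeta>1$ and
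$$
\theta\le c\,\min\Big\{\frac{\log\zeta}{\log d+\log\zeta}\cdot\frac1{\sqrt{\mu n}},\ \frac{\sqrt\mu}{s},\ \frac1{k\sqrt\mu}\Big\},\tag{1.1}
$$
then algorithms with a fixed polynomial query budget are asymptotically powerless at sample size $n$. This condition is only sufficient. It uses a single member of the null hypothesis, and it requires weak signals. For cliques it is applied when $s\le d^{1/2-\varepsilon}$.

We make three contributions.

1. For classes of precision matrices that are *local* (Definition 3.1), quadratic queries simulate all queries (Theorem 3.2). This holds for estimation and graph recovery as well as for testing.
2. For any two hypotheses inside a local class, a *separation width* characterizes the critical tolerance (Theorem 3.4). No symmetry, common edge weight, null base or cut ratio is needed.
3. For the identity null and a relabelling-invariant alternative, we compute the threshold without locality (Theorem 3.6). The hidden pattern may be dense, carry weights of both signs, and be far from diagonally dominant.

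**Table 1.** Scope of the results. All assume a bounded spectrum.

| Result | Null | Alternative | Signal | Conclusion |
|---|---|---|---|---|
| [10, Theorem 7] | one null base | equal weights, $\zeta>1$ | weak, as in (1.1) | lower bound |
| Theorem 3.4 | arbitrary | arbitrary | local | two-sided: constant factor in $\tau$, polynomial factor in $T$ |
| Theorem 3.6 | identity | relabelling-invariant | unrestricted | two-sided: polylogarithmic factor in $\tau$ |

**Related work.** The statistical query model is due to Kearns [9], and was extended to problems over distributions in [7]. The version used here comes from [15, 10], and is applied to ferromagnets in [2].

Feldman [5] characterizes the query complexity of general problems by a dimension that ranges over all bounded functions and all reference distributions. The proof of Theorem 3.4(b) adapts his scheme of covering the candidates and updating a reference. What is new is that both the functions and the references can be replaced by matrices. Brennan et al. [1] relate statistical dimension to low-degree tests for a simple null, under a niceness condition and typically with logarithmic losses. They also prove a lower bound for a particular Gaussian graphical model.

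For structures planted in independent edge observations, edge counts, degrees and maxima play a central role [3, 4, 16]. The first three terms of our formula are their analogues. Han and Niles-Weed [8] study random permutations of independent coordinates, whereas our coordinates are dependent. We borrow the factorization of Gaussian noise through a grid from lattice cryptography [12], and the clipping of unbounded queries at quantiles from [6].

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $\|A\|_F$ for the Frobenius norm, and $\|A\|_\infty$ for the largest absolute entry. A *direction* is a symmetric matrix $B$ with $\|B\|_F=1$. The *coordinate directions* are $e_je_j^\top$ and $(e_je_k^\top+e_ke_j^\top)/\sqrt2$ for $j<k$. We assume $d\ge4$.

## 2 Background

### 2.1 Combinatorial Inference Problems

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. We index models by the covariance $\Sigma$, and write $\Theta=\Sigma^{-1}$ and $\mathbb E_\Sigma$ for expectation under $\mathcal N(0,\Sigma)$. A testing problem is a pair of nonempty sets $\mathcal C_0,\mathcal C_1\subseteq\mathcal P_\kappa$. The instances in [10] have $\Theta=I+\theta A$, where $A$ is an adjacency matrix.

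### 2.2 Oracle Computational Model

A query is a measurable function $q:\mathbb R^d\to\mathbb R$. As in [10], its scale is the centered $\psi_1$-norm
$$
\|q\|_\Sigma=\sup_{p\ge1}p^{-1}\big(\mathbb E_\Sigma|q-\mathbb E_\Sigma q|^p\big)^{1/p}.
$$

**Definition 2.1 (Oracle).** An answer $z$ to $q$ is *$\tau$-valid* under $\Sigma$ if $|z-\mathbb E_\Sigma q|\le\tau\|q\|_\Sigma$. Every answer is valid if $q$ is not integrable or its norm is infinite. A *$\tau$-oracle* always returns $\tau$-valid answers.

Algorithms may be adaptive and randomized. The risk of a test $\psi$ is
$$
\sup_{\Sigma\in\mathcal C_0}\mathbb P_\Sigma(\psi=1)+\sup_{\Sigma\in\mathcal C_1}\mathbb P_\Sigma(\psi=0).
$$
Only queries are counted, and we make no claim about running time.

With $n$ samples, the oracle of [10] has tolerance at least $\sqrt{2/n}$, so our lower bounds apply to it with $\tau=\sqrt{2/n}$. For a fixed list of polynomially many queries and $n\ge\log d$, its tolerance is of order $\sqrt{\log d/n}$. For our adaptive upper bounds, the guarantee is in terms of $\tau$ only.

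For a direction $B$, the *quadratic query* $x^\top Bx$ has mean $\langle B,\Sigma\rangle$ and standard deviation at most $\sqrt2\kappa$. By hypercontractivity its norm is at most $2\kappa$. A *measurement of accuracy $w$* along $B$ is any number within $w$ of $\langle B,\Sigma\rangle$. A $\tau$-oracle therefore supplies measurements of accuracy $2\kappa\tau$.

## 3 Main Results

We state the reduction to quadratic queries in §3.1 and the resulting threshold in §3.2. Hidden patterns of unrestricted size are treated in §3.3, and examples are collected in §A.

### 3.1 Reduction to Quadratic Queries

**Definition 3.1 (Local Class).** A set $\mathcal M\subseteq\mathcal P_\kappa$ is *$(R,\tau)$-local* if there is a matrix $\Theta_*$ such that
$$
\sum_{j,k}\min\big\{(\Sigma^{-1}-\Theta_*)_{jk}^2,\ \tau^2\big\}\le R^2\qquad\text{for all }\Sigma\in\mathcal M .
$$

This holds if $\|\Theta-\Theta_*\|_F\le R$ throughout the class. It also holds if each $\Theta$ differs from $\Theta_*$ in at most $R^2/\tau^2$ entries, whatever their size. At $\tau=\sqrt{2/n}$, it thus covers all unit-diagonal precision matrices in $\mathcal P_\kappa$ with $O(n)$ edges.

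**Theorem 3.2.** There are constants $C_1=C_1(\kappa,R)$ and $\nu=\nu(\kappa)$ with the following property. For every $(R,\tau)$-local class $\mathcal M\subseteq\mathcal P_\kappa$, there is a deterministic procedure which, given any query, takes at most $d^\nu$ measurements of accuracy $\tau/C_1$ and returns a $\tau$-valid answer whenever $\Sigma\in\mathcal M$.

Consequently, on $\mathcal M$, any algorithm making $T$ queries to a $\tau$-oracle can be run with $Td^\nu$ quadratic queries to a $\tau/(2\kappa C_1)$-oracle.

The proof is in §B.1.1.

### 3.2 A Threshold for Arbitrary Hypotheses

**Definition 3.3 (Separation Width).** For $N\ge2$, let $\omega(N)$ be the infimum of all $w\ge0$ for which there are finitely supported priors $\pi_0$ on $\mathcal C_0$ and $\pi_1$ on $\mathcal C_1$ such that
$$
\mathbb P\big(|\langle B,\Sigma_0-\Sigma_1\rangle|>w\big)\le1/N\quad\text{for every direction }B,
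$$
where $\Sigma_0\sim\pi_0$ and $\Sigma_1\sim\pi_1$ are independent.

**Theorem 3.4.** Let $\mathcal C_0,\mathcal C_1\subseteq\mathcal P_\kappa$ and $N\ge2$.

(a) Suppose that $\mathcal C_0\cup\mathcal C_1$ is $(R,\tau)$-local and $\tau>2C_1\omega(N)$. Then there is a $\tau$-oracle against which every algorithm with at most $T$ queries has risk at least $1-3Td^\nu/N$.

(b) Suppose that $\tau<\omega(N)/(64\kappa)$. Then a deterministic algorithm with $O(Nd^4\log d)$ quadratic queries has risk zero against every $\tau$-oracle. If $\mathcal C_0$ is a singleton, a fixed list of $O(Nd^2\log d)$ quadratic queries suffices.

The two parts are proved in §B.1.2 and §B.2.1.

To compare with (1.1), consider the instances used in [10, §B.1.1]. An added edge set $S$ satisfies $\theta^2|S|\le\theta^2\mu k^2\le1/4$, and all eigenvalues lie in $[1/2,2]$. These instances therefore form a $(1,\tau)$-local subset of $\mathcal P_2$ for every $\tau$. Whenever (1.1) certifies that they are hard, part (b) forces $\omega(N)=O(\tau)$ for the corresponding polynomial $N$. Hence the hypothesis of part (a) holds, after adjusting constants. The converse fails, and Corollary A.1 exhibits a polynomial gain over every argument that uses one null base.

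### 3.3 Hidden Patterns without Locality

**Definition 3.5.** Write $\Sigma=I+\Delta$ and $\Delta=\operatorname{diag}(\delta)+\Gamma$, where $\Gamma$ has zero diagonal. Set
$$
\rho(\Sigma)=\max\Big\{\|\Delta\|_\infty,\ \frac{\|\Gamma\mathbf 1\|_\infty}{\sqrt d},\ \frac{|\mathbf 1^\top\Gamma\mathbf 1|}{d},\ \frac{|\mathbf 1^\top\delta|}{\sqrt d},\ \frac{\|\delta\|_2^2}{\sqrt d},\ \frac{\|\Gamma\|_F^2}{d}\Big\}.
$$

**Theorem 3.6.** There is an absolute constant $C_0$ such that the following holds. Let $\mathcal C_0=\{I\}$, and let $\mathcal C_1\subseteq\mathcal P_\kappa$ be closed under $\Sigma\mapsto P\Sigma P^\top$ for all permutation matrices $P$. Let $0<\tau\le1/2$ and $T\ge1$, and put
$$
\rho_*=\inf_{\Sigma\in\mathcal C_1}\rho(\Sigma),\qquad L=\kappa\log(dT/\tau).
$$

(a) If $\tau>L^{C_0}\rho_*$, there is a $\tau$-oracle against which every algorithm with at most $T$ queries has risk at least $1-1/d$.

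(b) If $\tau<\rho_*/(C_0\kappa^{C_0})$, an explicit list of $O(d^2)$ queries, depending only on $d$, gives risk zero against every $\tau$-oracle.

The two parts are proved in §B.1.3 and §B.2.2. For fixed $\kappa$ and $\tau\ge d^{-O(1)}$, a gap $\tau\ge d^\varepsilon\rho_*$ therefore forces $\exp(d^{\Omega(\varepsilon)})$ queries.

## A Special Cases of the Main Results

In §A.1 we apply Theorem 3.4 to a composite null. In §A.2 we evaluate Theorem 3.6 for strong signals, and show that locality cannot be removed from Theorem 3.4.

### A.1 Testing a Large Clique against a Smaller One

Corollary A.3 of [10] concerns a $3$-clique against a clique of size at most $d^{1/2-\varepsilon}$. We can treat every pair of sizes.

**Corollary A.1.** Let $2\le s<s'\le d$ and $0<\theta\le1/(2s')$. Let $\mathcal C_0$ and $\mathcal C_1$ consist of the matrices $(I+\theta A)^{-1}$, where $A$ is the adjacency matrix of an $s$-clique and of an $s'$-clique, respectively. Put
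$$
\lambda=\theta\max\Big\{1,\ \frac{s'}{\sqrt d},\ \frac{s'^2-s^2}{d}\Big\}.
$$
There are absolute constants $c,C>0$ such that the following holds. If $\tau\le c\lambda$, then $O(d^2)$ fixed quadratic queries give risk zero. If $\tau\ge C\lambda\log(dT)$, then some $\tau$-oracle forces risk at least $1-1/d$ on all algorithms with $T$ queries.

The proof is in §B.3. For $s'=s+1\asymp d^{3/4}$, the threshold is $\theta d^{1/4}$ up to a logarithm.

In contrast, suppose the null clique $S_0$ is fixed. The $d$ queries $s^{-1/2}x_v\sum_{j\in S_0\setminus\{v\}}x_j$ then succeed at tolerance $c\theta\sqrt s\asymp\theta d^{3/8}$. Indeed, an alternative clique either misses a vertex $v\in S_0$, or contains $S_0$ and a further vertex $v$. In both cases the mean of the $v$-th query moves by order $\theta\sqrt s$. No null base can therefore certify the true threshold.

### A.2 Patterns with Strong Signals

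**Remark A.2 (Unit Diagonal).** If $\Theta$ has unit diagonal and $\lambda_i$ are the eigenvalues of $\Sigma$, then
$$
\mathbf 1^\top\delta=\operatorname{Tr}(\Sigma+\Theta-2I)=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\ge\frac{\|\Delta\|_F^2}{\kappa}.
$$
The last two terms of $\rho$ are thus at most $\kappa$ times the fourth. The first four terms are detected by quadratic queries, so these queries attain the threshold of Theorem 3.6 for every such pattern.

**Example A.3 (Stronger Edges Can Be Harder to Detect).** Let $4\mid d$, and let $\Theta=I+\theta A$ for the complete bipartite graph with parts of sizes $d/4$ and $3d/4$. For $\theta\in\{1/d,2/d\}$ we have $\Sigma\in\mathcal P_8$ and $\|\Delta\|_\infty=O(1/d)$.

At $\theta=1/d$, the vector $\Sigma\mathbf 1$ takes the values $4/13$ and $12/13$ on the two parts. Hence $\mathbf 1^\top\Delta\mathbf 1=-3d/13$ and $\rho\asymp1$. At $\theta=2/d$ the values are $-2$ and $2$, so $\mathbf 1^\top\Delta\mathbf 1=0$ and $\rho\asymp d^{-1/2}$. Doubling the edge weight lowers the critical tolerance from a constant to $d^{-1/2+o(1)}$. In this range, no criterion that is monotone in $\theta$ can be sharp.

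**Example A.4 (Locality Is Needed).** Let $d$ be even and $\mathcal C_0=\{I\}$. Let $\mathcal C_1$ consist of the matrices $I+\frac12d^{-1/4}\operatorname{diag}(x)$ with $x\in\{\pm1\}^d$ and $\mathbf 1^\top x=0$. The uniform prior and (C.1) below give $\omega(N)\le Cd^{-1/4}\sqrt{\log N}$. However, $\rho_*\ge1/4$, so a constant tolerance suffices. Theorems 3.2 and 3.4(a) therefore fail without locality.

## B Proofs of the Main Results

We begin with the reduction and the lower bounds, and turn to the upper bounds afterwards. Lemmas are stated where they are needed and proved in §C.

### B.1 Proofs of Lower Bounds

Throughout, $\sigma^2=1/(4\kappa)$ and $W\sim\mathcal N(0,I)$. For a query $q$, define
$$
V_q(y)=\sigma^{-2}\,\mathbb E\big[q(y+\sigma W)(WW^\top-I)\big].
$$

**Lemma B.1.** For every real $c$ for which the right side is finite,
$$
\|V_q(y)\|_F\le6\kappa\big(\mathbb E|q(y+\sigma W)-c|^2\big)^{1/2}.\tag{B.1}
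$$
If $q$ is bounded and $\Sigma,\Sigma'\in\mathcal P_\kappa$, then
$$
\mathbb E_\Sigma q-\mathbb E_{\Sigma'}q=\frac12\int_0^1\mathbb E\langle\Sigma-\Sigma',V_q(Y_t)\rangle\,dt,\tag{B.2}
$$
where $Y_t\sim\mathcal N\big(0,\ t\Sigma+(1-t)\Sigma'-\sigma^2I\big)$.

#### B.1.1 Proof of Theorem 3.2

The procedure first confines $\Sigma$ to a Frobenius ball of constant radius. It then measures along finitely many directions that represent the random matrix $V_q$.

**Lemma B.2.** If $\Sigma,\Sigma'$ belong to an $(R,\tau)$-local subset of $\mathcal P_\kappa$ and $\|\Sigma-\Sigma'\|_\infty\le\tau$, then $\|\Sigma-\Sigma'\|_F\le4\kappa^4R$.

**Lemma B.3.** Let $p$ be the least even integer with $p\ge8\kappa^2+1$. If $S,S'\in\mathcal P_{2\kappa}$ and $\|S-S'\|_F\le r$, then every $f\ge0$ satisfies
$$
\mathbb E_Sf\le C(\kappa,r)\,(\mathbb E_{S'}f^p)^{1/p}.
$$

In this proof, $C$ depends only on $\kappa$ and $R$. Let $w=\tau/C_1$ with $C_1\ge2$. Measure along the coordinate directions, and choose $\widehat\Sigma\in\mathcal M$ consistent with the results. By Lemma B.2, every consistent member of $\mathcal M$, including the true $\Sigma$, lies in the convex set
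$$
\mathcal B=\{S\in\mathcal P_\kappa:\|S-\widehat\Sigma\|_F\le4\kappa^4R\}.
$$

If $\mathbb E_{\widehat\Sigma}|q|^p=\infty$, Lemma B.3 gives $\mathbb E_\Sigma|q|^{p^2}=\infty$, and any answer is valid. Assume otherwise. Then $q$ is integrable under every member of $\mathcal B$.

Let $\widehat Y\sim\mathcal N(0,\widehat\Sigma-\sigma^2I)$ and $m=\mathbb E\|V_q(\widehat Y)\|_F^p$. By (B.1) and Jensen's inequality, $m$ is finite. Taking $c=\mathbb E_\Sigma q$ in (B.1) and using Lemma B.3, we also get
$$
m^{1/p}\le6\kappa\big(\mathbb E_{\widehat\Sigma}|q-c|^p\big)^{1/p}\le C\big(\mathbb E_\Sigma|q-c|^{p^2}\big)^{1/p^2}\le Cp^2\|q\|_\Sigma.\tag{B.3}
$$

The tensor $\mathbb E\,V_q(\widehat Y)^{\otimes p}$ is $m$ times a point in the convex hull of the compact set $\{B^{\otimes p}:B\text{ a direction}\}$. By Carathéodory's theorem, there are directions $B_1,\dots,B_J$ with $J\le d^{2p}+1$, and convex weights $\alpha_j$, such that
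$$
\mathbb E\langle H,V_q(\widehat Y)\rangle^p=m\sum_j\alpha_j\langle H,B_j\rangle^p\quad\text{for all }H.\tag{B.4}
$$
These directions depend only on $q$ and $\widehat\Sigma$. The procedure measures along them, chooses $\Sigma'\in\mathcal M$ consistent with all its measurements, and returns $\mathbb E_{\Sigma'}q$.

To bound the error, put $H=\Sigma-\Sigma'$, so that $|\langle H,B_j\rangle|\le2w$ for all $j$. By Lemma B.3 and (B.1), both sides of (B.2) are continuous functions of $q\in L^p(\mathcal N(0,\widehat\Sigma))$. So (B.2) extends to our $q$ by truncation. Apply Lemma B.3 to the laws of $Y_t$ and $\widehat Y$, and then use (B.4) and (B.3):
$$
|\mathbb E_\Sigma q-\mathbb E_{\Sigma'}q|\le C\big(\mathbb E\langle H,V_q(\widehat Y)\rangle^p\big)^{1/p}\le2Cw\,m^{1/p}\le C'w\|q\|_\Sigma .
$$
The theorem follows with $C_1=\max\{2,C'\}$ and $\nu=2p+1$. $\square$

#### B.1.2 Proof of Theorem 3.4(a)

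Choose $w\le\tau/(2C_1)$ and priors as in Definition 3.3. Fix a direction $B$. Averaging over $\Sigma_1$ shows that some number $y(B)$ satisfies
$$
\pi_0\big(|\langle B,\Sigma\rangle-y(B)|>w\big)\le1/N .
$$
By independence and the triangle inequality,
$$
(1-1/N)\,\pi_1\big(|\langle B,\Sigma\rangle-y(B)|>2w\big)\le1/N .
$$
Thus $y(B)$ is a measurement of accuracy $\tau/C_1$, except with probability $1/N$ under $\pi_0$ and $2/N$ under $\pi_1$.

For a query $q$, let $z(q)$ be the output of the procedure in Theorem 3.2 when it is fed the numbers $y(B)$. If the procedure finds no consistent matrix, set $z(q)=0$. The value $z(q)$ does not depend on $\Sigma$. Our oracle returns $z(q)$ when this is $\tau$-valid, and $\mathbb E_\Sigma q$ otherwise.

Fix the algorithm's random seed, and consider the reference run in which each query $q$ receives $z(q)$. This run involves at most $Td^\nu$ directions, none depending on $\Sigma$. The actual run agrees with it except with probability $Td^\nu/N$ under $\pi_0$ and $2Td^\nu/N$ under $\pi_1$. The reference output is wrong under one of the two hypotheses. Averaging over the seed gives the claim. $\square$

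#### B.1.3 Proof of Theorem 3.6(a)

Here $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ may be almost mutually singular, so Lemma B.3 is of no use. Instead, we show that a query sees the sample only through a colouring of the vertices with few colours. We then average over permutations that preserve the colours.

In this subsection and in the proof of Lemma B.5, $x\lesssim y$ means $x\le L^Cy$ for an absolute constant $C$ that does not depend on $C_0$. Since $L\ge2$, this absorbs absolute constants. Fix $\Sigma\in\mathcal C_1$ with $\rho=\rho(\Sigma)\le\tau L^{-C_0}$. Let $P$ be a uniform permutation matrix, and set $p=\log(4dT)$. We first prove that every measurable $g:\mathbb R^d\to[-1,1]$ satisfies
$$
\big\|\mathbb E_{P\Sigma P^\top}g-\mathbb E_Ig\big\|_{L^p(P)}\lesssim\rho.\tag{B.5}
$$
By (B.2) and Minkowski's inequality, it is enough to fix $t\in[0,1]$ and bound the $L^p(P)$-norm of
$$
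F(P)=\mathbb E_Y\langle P\Delta P^\top,V_g(PY)\rangle,\qquad Y\sim\mathcal N(0,I+t\Delta-\sigma^2I).
$$
Note that $\|V_g\|_F\le6\kappa$ everywhere.

*Step 1: a random colouring.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and set $h=\sigma/\sqrt{\log d}$ and $c_d=(1+d^{-8})^{-1}$. For $v\ge\sigma^2/2$ and all $x$, Poisson summation gives
$$
\Big|h\sum_{b\in h\mathbb Z}\varphi_v(b-x)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2v/h^2}\le d^{-8}.\tag{B.6}
$$
Let $\mathcal G=\{b\in h\mathbb Z:|b|\le6\sqrt{\log d}\}$. We have the identity
$$
\varphi_{\sigma^2}(b-u)\varphi_{\sigma^2}(y-b)=\varphi_{2\sigma^2}(y-u)\,\varphi_{\sigma^2/2}\big(b-\tfrac{u+y}2\big).
$$
Together with (B.6), it yields
$$
\sum_{b\in\mathcal G}c_dh\,\varphi_{\sigma^2}(b-u)\,\varphi_{\sigma^2}(y-b)\le\varphi_{2\sigma^2}(y-u).\tag{B.7}
$$

We can therefore generate $Y$ exactly as follows. Draw $U\sim\mathcal N(0,I+t\Delta-3\sigma^2I)$. Given $U$, treat the vertices independently. Vertex $j$ receives the label $\ell_j=b\in\mathcal G$ with probability $c_dh\varphi_{\sigma^2}(b-U_j)$, and then $Y_j=b+\sigma W_j$. With the remaining probability it is unlabelled, and $Y_j$ is drawn from the normalized difference of the two sides of (B.7).

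Put $v_0=1-2\sigma^2\in[1/2,1)$. Then $\mathbb P(\ell_j=b)=c_dh\varphi_{v_0+t\delta_j}(b)$, where $|\delta_j|\le\rho\le1/4$. By (B.6) and the Gaussian tail bound, a given vertex is unlabelled with probability at most $3d^{-8}$. So the event $\mathcal E$ that all vertices are labelled has probability at least $1-1/d$.

Finally, attach an independent fair bit $\xi_j$ to each vertex. The *colour* of a labelled vertex is $(\ell_j,\xi_j)$. The number of colours is $2|\mathcal G|\lesssim1$.

*Step 2: permuting within colours.* Let $G_a$ be the set of vertices of colour $a$, and let $d_a=|G_a|$. Write $\delta(G)$, $\Gamma(j,G)$ and $\Gamma(G,G')$ for the sums of the entries over the indicated index sets. Define
$$
D=\max\Big\{\|\Delta\|_\infty,\ \frac{|\delta(G_a)|}{\sqrt{d_a}},\ \frac{|\Gamma(j,G_a)|}{\sqrt{d_a}},\ \frac{|\Gamma(G_a,G_{a'})|}{\sqrt{d_ad_{a'}}}\Big\},
$$
where the maximum runs over all vertices $j$ and nonempty classes, with $a\ne a'$ in the last term.

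**Lemma B.4.** Fix a colouring of all the vertices, and let $Q$ be a uniform colour-preserving permutation matrix. Let $A$ be either the restriction of $\operatorname{diag}(\delta)$ to one class, or the block of $\Gamma$ between two distinct classes, padded with zeros. For $p\ge\max\{2,\log d\}$ and every matrix $B$,
$$
\|\langle B,QAQ^\top\rangle\|_{L^p(Q)}\le CpD\|B\|_F .
$$

**Lemma B.5.** If $C_0$ is large enough, the random colouring of Step 1 satisfies $\mathbb ED\lesssim\rho$.

Let $\widetilde\Delta$ have diagonal $\delta$ and off-diagonal entries $2\Gamma_{jk}\mathbb 1(\xi_j\ne\xi_k)$. Its average over the bits is $\Delta$. It is also a sum of $\lesssim1$ matrices of the kind in Lemma B.4, with coefficients $1$ or $2$.

Put $\overline V(y)=\mathbb EV_g(y+\sigma W)$, so that $\|\overline V\|_F\le6\kappa$. Since $\|\Delta\|_F\le d\rho$ and $\mathbb P(\mathcal E^c)\le1/d$, for every $P$ we have
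$$
\Big|F(P)-\mathbb E\big[\mathbb 1_{\mathcal E}\langle P\widetilde\Delta P^\top,\overline V(P\ell)\rangle\big]\Big|\le6\kappa\rho .
$$
Now fix a colouring in $\mathcal E$. The product $PQ$ is uniform and $Q\ell=\ell$. Hence $\langle P\widetilde\Delta P^\top,\overline V(P\ell)\rangle$ has the same law as
$$
\langle Q\widetilde\Delta Q^\top,\ P^\top\overline V(P\ell)P\rangle .
$$
Conditioning on $P$ and applying Lemma B.4 shows that its $L^p$-norm is $\lesssim D$. Minkowski's inequality and Lemma B.5 now give $\|F\|_{L^p(P)}\lesssim\rho$. This proves (B.5).

*Step 3: unbounded queries.* Validity is measured by the norm under the true distribution. The following lemma takes care of this.

**Lemma B.6.** Let $0<\eta\le1/8$. For every query $q$, there are a number $z(q)$ and functions $g_1,\dots,g_4$ with values in $[0,1]$ such that the following holds. If $|\mathbb E_Sg_i-\mathbb E_Ig_i|\le\eta$ for $i=1,\dots,4$, then $z(q)$ is $60\eta\log(1/\eta)$-valid under $S$.

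Take $\eta=\tau L^{-12}$. Then $\log(1/\eta)\le13L$, so $60\eta\log(1/\eta)\le\tau$. Our oracle returns $z(q)$ when this is $\tau$-valid, and the exact mean otherwise. Under the null it always returns $z(q)$.

For large $C_0$, (B.5) and Markov's inequality show that each $g_i$ violates the condition of Lemma B.6 at $S=P\Sigma P^\top$ with probability at most $e^{-p}=1/(4dT)$. For a fixed seed, the null run involves at most $4T$ such functions. It therefore agrees with the run under $P\Sigma P^\top$ with probability at least $1-1/d$. Averaging over the seed gives the claim. $\square$

### B.2 Proofs of Upper Bounds

#### B.2.1 Proof of Theorem 3.4(b)

Let $w=64\kappa\tau<\omega(N)$. Quadratic queries give measurements of accuracy $w/32$. The algorithm maintains a symmetric matrix $M$ with $\|M-\Sigma\|_F\le dw$. It obtains the first such matrix from the coordinate directions.

Given $M$, there is an index $i\in\{0,1\}$ such that every finitely supported prior $\pi$ on $\mathcal C_i$ admits a direction $B$ with
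$$
\pi\big(S:|\langle B,S-M\rangle|>w/2\big)>1/(2N).\tag{B.8}
$$
Otherwise, two exceptional priors and the triangle inequality would give $\omega(N)\le w$.

Take a maximal $w/8$-separated subset of $\{S\in\mathcal C_i:\|S-M\|_F\le dw\}$. By a volume comparison it has at most $(17d)^{d^2}$ points. Apply (B.8) repeatedly to the uniform prior on the points not yet covered. After $O(Nd^2\log d)$ steps, every point has $|\langle B,S-M\rangle|>w/2$ for some chosen direction. Hence every $S\in\mathcal C_i$ in the ball has $|\langle B,S-M\rangle|>3w/8$ for some chosen direction. Measure along all of them.

If every result is within $w/4$ of $\langle B,M\rangle$, then $\Sigma\notin\mathcal C_i$, because $w/4+w/32<3w/8$. The algorithm outputs $1-i$.

Otherwise, some result $z$ has $|z-\langle B,M\rangle|>w/4$. Replace $M$ by $M+(z-\langle B,M\rangle)B$ and repeat. This changes $\|M-\Sigma\|_F^2$ by
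$$
(z-\langle B,\Sigma\rangle)^2-\langle B,M-\Sigma\rangle^2\le(w/32)^2-(7w/32)^2<-w^2/32 .
$$
So there are at most $32d^2$ updates, which gives the stated number of queries.

If $\mathcal C_0=\{\Sigma_0\}$, take $M=\Sigma_0$, for which necessarily $i=1$. Use the chosen directions together with the coordinate directions, and reject when some result is more than $w/4$ from its null value. Alternatives inside the ball are detected as above. An alternative outside the ball differs from $\Sigma_0$ by more than $w$ along a coordinate direction. $\square$

#### B.2.2 Proof of Theorem 3.6(b)

Let $q_*(x)=d^{-1/2}\sum_j(\cos x_j-e^{-1/2})$. We use the queries
$$
x_jx_k,\qquad\frac{x_j}{\sqrt d}\sum_{k\ne j}x_k,\qquad\frac1d\sum_{j\ne k}x_jx_k,\qquad\frac{\|x\|_2^2}{\sqrt d},\qquad q_*,\qquad q_*^2 .
$$
The test rejects when some answer differs from $\mathbb E_Iq$ by more than $\tau\|q\|_I$. It never rejects under the null. If it accepts under $\Sigma$, then every listed query satisfies
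$$
|\mathbb E_\Sigma q-\mathbb E_Iq|\le\tau(\|q\|_\Sigma+\|q\|_I).\tag{B.9}
$$
It remains to deduce $\rho(\Sigma)\le C\kappa^C\tau$.

The quadratic queries have norm at most $2\kappa$, so the first four terms of $\rho$ are at most $4\kappa\tau$. The function $q_*$ is $1$-Lipschitz, so $\|q_*-\mathbb E_\Sigma q_*\|_{L^r}\le C\sqrt{\kappa r}$ for all $r\ge1$. Thus (B.9) gives
$$
|\mathbb E_\Sigma q_*|=\frac{e^{-1/2}}{\sqrt d}\Big|\sum_j(e^{-\delta_j/2}-1)\Big|\le C\sqrt\kappa\,\tau .
$$
On $[-1,\kappa]$ we have $e^{-x/2}-1+x/2\ge cx^2/\kappa$. Combining this with the bound on $\mathbf 1^\top\delta$ gives $\|\delta\|_2^2/\sqrt d\le C\kappa^2\tau$.

The sixth term is always at most $\kappa^2$, so we may assume $\tau\le c/\kappa$ for a small constant $c$. Then $\|\delta\|_\infty\le1$ and $|\mathbb E_\Sigma q_*|\le1$, which gives $\|q_*^2\|_\Sigma\le C\kappa$. Moreover,
$$
\operatorname{Cov}_\Sigma(\cos X_j,\cos X_k)=e^{-(\Sigma_{jj}+\Sigma_{kk})/2}(\cosh\Sigma_{jk}-1).
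$$
For $j\ne k$ this is at least $e^{-2}\Gamma_{jk}^2/2$. For $j=k$ it equals $(1-e^{-\Sigma_{jj}})^2/2$, which is $1$-Lipschitz in $\Sigma_{jj}$. Since $\mathbb E_Iq_*=0$,
$$
\mathbb E_\Sigma q_*^2-\mathbb E_Iq_*^2\ge\frac{\|\Gamma\|_F^2}{2e^2d}-\|\delta\|_\infty .
$$
By (B.9), $\|\Gamma\|_F^2/d\le C\kappa\tau$. $\square$

### B.3 Proof of Corollary A.1

The class is a $(1,\tau)$-local subset of $\mathcal P_2$. If $x$ is the indicator of a clique of size $k\in\{s,s'\}$, then
$$
\Sigma-I=\alpha\operatorname{diag}(x)-\beta_kxx^\top,\qquad\alpha=\frac\theta{1-\theta},\qquad\beta_k=\frac\alpha{1+(k-1)\theta}.
$$

For the lower bound, use uniform priors. Let $x$ first have independent Bernoulli$(k/d)$ coordinates. The event $\mathbf 1^\top x=k$ has probability at least $1/(d+1)$, and conditioning on it gives the uniform prior. Write $x=(k/d)\mathbf 1+z$. For a direction $B$,
$$
|\operatorname{Tr}B|\le\sqrt d,\qquad\|B\mathbf 1\|_2\le\sqrt d,\qquad|\mathbb Ez^\top Bz|\le k/\sqrt d .
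$$
Apply Hoeffding's inequality to the terms linear in $z$. For the quadratic term, the Hanson–Wright inequality [14] gives $\mathbb P(|z^\top Bz-\mathbb Ez^\top Bz|>Cu)\le2e^{-u}$ for $u\ge1$. It follows that
$$
\Big|\langle B,\Sigma-I\rangle+\frac{\beta_kk^2}{d^2}\mathbf 1^\top B\mathbf 1\Big|\le C\theta\Big(1+\frac{s'}{\sqrt d}\Big)\log(dN)
$$
with conditional probability at least $1-1/(2N)$. Also, $|\mathbf 1^\top B\mathbf 1|\le d$ and $0\le\beta_{s'}s'^2-\beta_ss^2\le2\theta(s'^2-s^2)$. Hence $\omega(N)\le C\lambda\log(dN)$. Apply Theorem 3.4(a) with $N=3Td^{\nu+1}$.

For the upper bound, we treat the three terms of $\lambda$ in turn.

- If $\tau\le c\theta$, the queries $x_ix_j$ reveal the clique.
- A row of $\Sigma-I$ sums to $-(k-1)\theta/(1+(k-1)\theta)$ inside the clique, and to zero outside. If $\tau\le c\theta s'/\sqrt d$, thresholding the row sums selects $s'$ vertices under the alternative and at most $s$ under the null.
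- We have $\mathbf 1^\top(\Sigma-I)\mathbf 1=-f(k)$, where $f(k)=\theta k(k-1)/(1+(k-1)\theta)$ satisfies $f'(k)\ge4\theta k/9$ on $[s,s']$. So the query $(\mathbf 1^\top x)^2/d$ succeeds if $\tau\le c\theta(s'^2-s^2)/d$. $\square$

## C Proofs of Auxiliary Results in §B

**Proof of Lemma B.1.** For a direction $B$, the variable $W^\top BW-\operatorname{Tr}B$ has mean $0$ and variance $2$. Cauchy–Schwarz gives (B.1), since $\sqrt2\sigma^{-2}\le6\kappa$.

For bounded $q$, the function $\bar q(y)=\mathbb Eq(y+\sigma W)$ is smooth with bounded derivatives, and its Hessian is $V_q$. The density $f_t$ of $Y_t$ satisfies $\partial_tf_t=\frac12\langle\Sigma-\Sigma',\nabla^2f_t\rangle$. Differentiating $\mathbb E\bar q(Y_t)$ and integrating by parts twice gives (B.2), the classical Gaussian interpolation formula. $\square$

**Proof of Lemma B.2.** Let $H=\Sigma'-\Sigma$ and $E=\Theta-\Theta'=\Theta H\Theta'$. Then
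$$
\|E\|_F\le\kappa^2\|H\|_F,\qquad\langle E,H\rangle=\|\Theta^{1/2}H\Theta'^{1/2}\|_F^2\ge\kappa^{-2}\|H\|_F^2 .
$$
Let $J$ be the set of positions at which $\Theta$ or $\Theta'$ differs from $\Theta_*$ by more than $\tau$. Locality gives $|J|\le2R^2/\tau^2$, and the part of $E$ outside $J$ has Frobenius norm at most $2R$. Therefore
$$
\langle E,H\rangle\le\tau\sqrt{|J|}\,\|E\|_F+2R\|H\|_F\le4\kappa^2R\|H\|_F .
$$
Comparing the two bounds on $\langle E,H\rangle$ proves the lemma. $\square$

**Proof of Lemma B.3.** Let $\mu_i\in[1/(4\kappa^2),4\kappa^2]$ be the eigenvalues of $S'^{-1/2}SS'^{-1/2}$. They satisfy $\sum_i(\mu_i-1)^2\le4\kappa^2r^2$. Put $\beta=1/(p-1)$, so that $\beta|\mu_i-1|\le1/2$. A Gaussian integral gives
$$
\mathbb E_{S'}\Big(\frac{d\mathcal N(0,S)}{d\mathcal N(0,S')}\Big)^{1+\beta}=\prod_i\mu_i^{-\beta/2}\big(1-\beta(\mu_i-1)\big)^{-1/2}.
$$
The logarithm of the $i$-th factor and its first derivative vanish at $\mu_i=1$. This logarithm is therefore at most $C(\kappa)(\mu_i-1)^2$, and the product is at most $\exp(4\kappa^2C(\kappa)r^2)$. Now apply Hölder's inequality with exponents $p$ and $1+\beta$. $\square$

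**Proof of Lemma B.4.** We use the standard martingale bound for permutations. If $M$ is a $k\times k$ array and $u$ is a uniform permutation, then
$$
\Big\|\sum_iM_{i,u(i)}-\frac1k\sum_{i,l}M_{il}\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\max_lM_{il}^2\Big)^{1/2}.\tag{C.1}
$$
To see this, order the rows so that $\max_l|M_{il}|$ is nonincreasing, and reveal $u(1),u(2),\dots$ in turn. Two choices of $u(i)$ can be coupled by a transposition involving row $i$ and one later row. The $i$-th martingale increment is thus at most $4\max_l|M_{il}|$, and Azuma's inequality applies. In particular,
$$
\Big\|\sum_ix_iy_{u(i)}\Big\|_{L^p}\le\|x\|_2\Big(\frac{|\mathbf 1^\top y|}{\sqrt k}+C\sqrt p\,\|y\|_\infty\Big).\tag{C.2}
$$
This settles the diagonal case.

For a block, let $u$ and $u'$ be independent uniform permutations of $G_a$ and $G_{a'}$. We must bound $\sum_{i\in G_a}M_{i,u(i)}$, where
$$
M_{il}=\sum_{k\in G_{a'}}B_{ik}\Gamma_{l,u'(k)} .
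$$
By (C.2), $\|M_{il}\|_{L^p}\le C\sqrt p\,D\|B_i\|_2$, where $B_i$ is the $i$-th row of $B$. Taking the maximum over $l$ costs a factor $d^{1/p}\le e$. Apply (C.1) conditionally on $u'$, and then Minkowski's inequality in $L^{p/2}$. The deviation from the conditional mean has $L^p$-norm at most $CpD\|B\|_F$.

The conditional mean equals $\sum_{k\in G_{a'}}x_ky_{u'(k)}$, with
$$
x_k=d_a^{-1/2}\sum_{i\in G_a}B_{ik},\qquad y_k=d_a^{-1/2}\,\Gamma(k,G_a).
$$
Here $\|x\|_2\le\|B\|_F$, $\|y\|_\infty\le D$ and $|\mathbf 1^\top y|\le D\sqrt{d_{a'}}$. A further use of (C.2) finishes the proof. $\square$

**Proof of Lemma B.5.** The covariance of $U$ is at most $\kappa I$. The Gaussian $L^r$-Poincaré inequality [13] therefore states that, for locally Lipschitz $f$ and $r\ge2$,
$$
\|f(U)-\mathbb Ef(U)\|_{L^r}\le C\sqrt{\kappa r}\,\big\|\,\|\nabla f(U)\|_2\big\|_{L^r}.\tag{C.3}
$$
Unless stated otherwise, $r=4\log d$.

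For a colour $a=(b,\xi)$, let $\chi_{ja}=\mathbb 1(j\in G_a)$, and define
$$
f_a(u)=\tfrac12c_dh\,\varphi_{\sigma^2}(b-u),\qquad w_a=\tfrac12c_dh\,\varphi_{v_0}(b)\le1,\qquad m_a=1+dw_a .
$$
Given $U$, the vertices are coloured independently, and $\mathbb E[\chi_{ja}\mid U]=f_a(U_j)$. We first bound the sums in $D$ with $m_a$ in place of $d_a$.

*Means.* We have $\mathbb E\chi_{ja}=\frac12c_dh\varphi_{v_0+t\delta_j}(b)$. For $j\ne k$, the mean $\mathbb E\chi_{ja}\chi_{ka'}$ is $(c_dh/2)^2$ times a bivariate normal density at $(b,b')$. Its variances are $v_0+t\delta_j$ and $v_0+t\delta_k$, and its covariance is $t\Gamma_{jk}$. On the grid $\mathcal G$, the derivatives of these log-densities with respect to the covariance entries are $O(\log d)$. For large $C_0$, the product $\rho\log d$ is small, so
$$
\mathbb E\chi_{ja}=w_a(1+\varepsilon_{ja}),\qquad|\varepsilon_{ja}|\le C|\delta_j|\log d\le\tfrac12,\qquad|\operatorname{Cov}(\chi_{ja},\chi_{ka'})|\lesssim w_aw_{a'}|\Gamma_{jk}| .
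$$

The operator norm of $\Gamma$ is at most $2\kappa$. Writing $\Gamma_j$ for its $j$-th row, the definition of $\rho$ gives
$$
\|\delta\|_2^2\le\rho\sqrt d,\qquad\|\Gamma_j\|_2^2\le\min\{4\kappa^2,d\rho^2\}\le2\kappa\rho\sqrt d,
$$
$$
\|\Gamma\mathbf 1\|_2^2\le\min\{4\kappa^2d,d^2\rho^2\}\le2\kappa\rho\,d^{3/2}.
$$
Using also $w_a\sqrt d\le\sqrt{m_a}$, we obtain
$$
\begin{aligned}
|\mathbb E\delta(G_a)|&\lesssim w_a\big(|\mathbf 1^\top\delta|+\|\delta\|_2^2\big)\lesssim\rho\sqrt{m_a},\\
|\mathbb E\Gamma(j,G_a)|&\lesssim w_a\big(|(\Gamma\mathbf 1)_j|+\|\Gamma_j\|_2\|\delta\|_2\big)\lesssim\rho\sqrt{m_a},\\
|\mathbb E\Gamma(G_a,G_{a'})|&\lesssim w_aw_{a'}\big(|\mathbf 1^\top\Gamma\mathbf 1|+\|\Gamma\mathbf 1\|_2\|\delta\|_2+\|\delta\|_2^2+\|\Gamma\|_F^2\big)\lesssim\rho\sqrt{m_am_{a'}} .
\end{aligned}\tag{C.4}
$$

*Linear fluctuations.* The function $\sqrt{f_a}$ is $C/\sigma$-Lipschitz, so $(f_a')^2\lesssim f_a$. Let $\Lambda_a=\sum_jf_a(U_j)$. Then $\sqrt{\Lambda_a}$ is a $C/\sigma$-Lipschitz function of $U$, and $\mathbb E\Lambda_a\le2m_a$. By (C.3), $\|\sqrt{\Lambda_a}\|_{L^r}\lesssim\sqrt{m_a}$.

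For a fixed vector $x$, the gradient of $\sum_jx_jf_a(U_j)$ has norm $\lesssim\|x\|_\infty\sqrt{\Lambda_a}$. Given $U$, Bernstein's inequality bounds the $L^r$-norm of $\sum_jx_j(\chi_{ja}-f_a(U_j))$ by $C\|x\|_\infty(\sqrt{r\Lambda_a}+r)$. Together with (C.3), these facts give
$$
\Big\|\sum_jx_j(\chi_{ja}-\mathbb E\chi_{ja})\Big\|_{L^r}\lesssim\|x\|_\infty\sqrt{m_a}.\tag{C.5}
$$
Let $\Phi_a=\max_j|\Gamma(j,G_a)|$. Since $d^{1/r}\le e$, (C.4) and (C.5) imply
$$
\|\delta(G_a)\|_{L^r}+\|\Phi_a\|_{L^r}\lesssim\rho\sqrt{m_a}.\tag{C.6}
$$
By conditional Jensen, the same bound holds for $\overline\Phi_a=\max_j|\sum_k\Gamma_{jk}f_a(U_k)|$.

*Block fluctuations.* Let $S=\Gamma(G_a,G_{a'})$ with $a\ne a'$. Since $\Gamma$ has zero diagonal,
$$
\mathbb E[S\mid U]=\sum_{j,k}\Gamma_{jk}f_a(U_j)f_{a'}(U_k).
$$
The squared norm of the gradient of this function is $\lesssim\Lambda_a\overline\Phi_{a'}^2+\Lambda_{a'}\overline\Phi_a^2$.

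Given $U$ and all other colours, $S$ depends on vertex $j$ only through $\chi_{ja}\Gamma(j,G_{a'})+\chi_{ja'}\Gamma(j,G_a)$. The two coefficients do not involve the colour of $j$, and the two indicators are never both $1$. The Efron–Stein inequality therefore gives
$$
\mathbb E\operatorname{Var}(S\mid U)\le\mathbb E\big[\Lambda_a\Phi_{a'}^2+\Lambda_{a'}\Phi_a^2\big].
$$
Apply (C.3) with exponent $2$ to $\mathbb E[S\mid U]$, and use Cauchy–Schwarz with (C.6). This gives $\operatorname{Var}S\lesssim\rho^2m_am_{a'}$. By (C.4),
$$
\|\Gamma(G_a,G_{a'})\|_{L^2}\lesssim\rho\sqrt{m_am_{a'}}.\tag{C.7}
$$

*Class sizes.* Let $Z_a=|d_a-\mathbb Ed_a|/\sqrt{m_a}$. By (C.5), $\|Z_a\|_{L^4}\lesssim1$. Since $\mathbb Ed_a\ge dw_a/2$,
$$
m_a\le1+2d_a+2Z_a\sqrt{m_a}\le1+2d_a+m_a/2+2Z_a^2 .
$$
Whenever $d_a\ge1$, it follows that $\sqrt{m_a/d_a}\le3+2Z_a$. By Hölder's inequality, (C.6) and (C.7), the contribution to $D$ of each colour, and of each pair of colours, has expectation $\lesssim\rho$. Summing over the $\lesssim1$ colours and pairs proves the lemma. $\square$

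**Proof of Lemma B.6.** Choose null quantiles $\alpha\le\beta$ with
$$
\mathbb P_I(q<\alpha)\le2\eta\le\mathbb P_I(q\le\alpha),\qquad\mathbb P_I(q>\beta)\le2\eta\le\mathbb P_I(q\ge\beta).
$$
Let $\tilde q$ be $q$ clipped to $[\alpha,\beta]$, and set $z(q)=\mathbb E_I\tilde q$. The four functions are
$$
\mathbb 1(q\le\alpha),\qquad\mathbb 1(q\ge\beta),\qquad\mathbb 1(q\notin[\alpha,\beta]),\qquad\frac{\tilde q-\alpha}{\beta-\alpha},
$$
where the last is $0$ if $\alpha=\beta$.

Suppose that $S$ satisfies the hypothesis and $K=\|q\|_S$ is finite. Put $\mu=\mathbb E_Sq$ and $r=\log(1/\eta)\ge2$. Markov's inequality gives $\mathbb P_S(|q-\mu|>erK)<\eta$. On the other hand, $\mathbb P_S(q\le\alpha)$ and $\mathbb P_S(q\ge\beta)$ are both at least $\eta$. Hence
$$
[\alpha,\beta]\subseteq[\mu-erK,\ \mu+erK].
$$
It follows that $|q-\tilde q|\le(|q-\mu|+erK)\,\mathbb 1(q\notin[\alpha,\beta])$. The event in the indicator has probability at most $5\eta$ under $S$, so Hölder's inequality gives
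$$
\mathbb E_S|q-\tilde q|\le(1+e)rK\,(5\eta)^{1-1/r}\le5e(1+e)\,\eta rK .
$$
The fourth function gives $|\mathbb E_S\tilde q-z(q)|\le\eta(\beta-\alpha)\le2e\,\eta rK$. The two errors sum to at most $60\eta rK$. $\square$

## References

[1] BRENNAN, M., BRESLER, G., HOPKINS, S. B., LI, J. and SCHRAMM, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*. arXiv:2009.06107.

[2] CAO, Y., NEYKOV, M. and LIU, H. (2018). High-temperature structure detection in ferromagnets. arXiv:1809.08204.

[3] CHOI, I., PATIL, P. and RINALDO, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

[4] ELIMELECH, D. and HULEIHEL, W. (2025). Detecting arbitrary planted subgraphs in random graphs. *Conference on Learning Theory*.

[5] FELDMAN, V. (2017). A general characterization of the statistical query complexity. *Conference on Learning Theory*. arXiv:1608.02198.

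[6] FELDMAN, V. (2017). Dealing with range anxiety in mean estimation via statistical queries. *Algorithmic Learning Theory*.

[7] FELDMAN, V., GRIGORESCU, E., REYZIN, L., VEMPALA, S. and XIAO, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**.

[8] HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[9] KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45** 983–1006.

[10] LU, H., CAO, Y., YANG, Z., LU, J., LIU, H. and WANG, Z. (2018). The edge density barrier: Computational-statistical tradeoffs in combinatorial inference. *International Conference on Machine Learning*, PMLR **80** 3247–3256.

[11] NEYKOV, M., LU, J. and LIU, H. (2019). Combinatorial inference for graphical models. *Annals of Statistics* **47** 795–827.

[12] PEIKERT, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.

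[13] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* **1206** 167–241.

[14] RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**.

[15] WANG, Z., GU, Q. and LIU, H. (2015). Sharp computational-statistical phase transitions via oracle computational model. arXiv:1512.08861.

[16] YU, X., ZADIK, I. and ZHANG, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. *Conference on Learning Theory*.
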